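# A Fixed Number of Concomitants Determines an Analytic Regression with Additive Errors

Claude

*Autonomous unpublished manuscript*

### Abstract

Let $Y=g(F(X))+e$, where $F$ is the continuous distribution function of $X$, $g$ is real analytic on $[0,1]$, and $e$ is independent of $X$ with an arbitrary unknown law. We show that the joint law of the concomitants of a sample of size seven determines the law of $(F(X),Y)$ among all laws with a uniform first marginal. Size five suffices if turning points of $g$ at a common height have a common order, and five cannot in general be replaced by four. For a certain $C^\infty$ function $g$, no finite size suffices.

*Key Words and Phrases:* Concomitants of order statistics, regression, identifiability, ranked samples, iterated integrals.

## 1. Introduction.

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, where $X$ has a continuous distribution function $F$. Let $Y_{[1:n]},\dots,Y_{[n:n]}$ be the $Y$-values listed in increasing order of the $X$-values. Yang (1977) estimated $m(u)=E[Y|X=u]$ by smoothing these concomitants against their ranks. Johnston (1979) compared that estimate with the one in which the rank $F_n(X_i)$ is replaced by $F(X_i)$. (His equivalence needs a correction when $m\neq0$, as $Y\equiv1$ shows; see Stute (1984) for the limiting variance. We do not use it.)

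In this work $n\to\infty$, since only then does a rank locate $F(X_i)$. For fixed $n$, the means $EY_{[i:n]}$ give just the integrals of $m\circ F^{-1}$ against polynomials of degree less than $n$. We ask whether the *joint* law of the concomitants does better. Can a sample size be fixed in advance that determines the whole regression curve, however often the curve rises and falls?

Put $Z=F(X)$. Let $\mathcal P$ be the set of all laws of $(Z,Y)$ with $Z$ uniform on $[0,1]$, and let $C_n(P)$ be the law of $(Y_{[1:n]},\dots,Y_{[n:n]})$ under $P$. We say that $P$ is *determined by $n$ concomitants* if

$$Q\in\mathcal P,\quad C_n(Q)=C_n(P)\quad\Longrightarrow\quad Q=P .$$

No model or smoothness is imposed on $Q$. We consider laws $P$ for which

$$Y=g(Z)+e,\qquad e\text{ independent of }Z. \tag{1.1}$$

The law of $e$ is arbitrary. If $Ee=0$, then $g=m\circ F^{-1}$.

We show that seven concomitants suffice whenever $g$ is real analytic on $[0,1]$, and that five suffice under a mild condition on tied turning points. Five also suffice for a $C^1$ function with finitely many critical points and distinct critical values. Examples show that five is best possible in both statements. The usual completeness condition of nonparametric identification is not available here: if such a $g$ is not monotone, $E[h(Z)|Y]=0$ has nonzero bounded solutions.

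The closest earlier results known to us are the following.

* $C_n(P)$ is, up to a factor $n!$, the $n$-th iterated integral of a path of measures. The full sequence of iterated integrals determines a path of bounded variation up to retracing (Hambly and Lyons (2010)). Pfeffer, Seigal and Sturmfels (2019) recover paths from the third term, but only within the linear images of a fixed finite dictionary.
* For binary $Y$, Hàn, Kiwi and Pavez-Signé (2021) show, in the language of word limits, that a piecewise polynomial success probability is determined by finitely many concomitants. Their bound grows with the degree and the number of pieces.
* Vandermeulen and Scott (2019) show that groups of four determine a finite mixture with linearly independent components. Their groups are unordered and share one component.
* Uncoupled regression corresponds to $n=1$, with monotone $g$ and information on the error law (Rigollet and Weed (2019); Balabdaoui, Doss and Durot (2021)).

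Our proof starts from a device used for finitely forcible limits (Lovász and Szegedy (2011); Hàn et al. (2021)): a relation satisfied by $P$ passes to $Q$ if the integral of its square is observable. The new steps are two. We show that $Q$ can be deconvolved, and that what remains moves by monotone sweeps between the critical levels of $g$, apart from a possible diffuse part. We then find conserved quantities which exclude the diffuse part and force each sweep to be the analytic continuation of the one before.

## 2. Determination of $P$ by $C_n(P)$.

The proofs of the following theorems are in the Appendix.

**Theorem 2.1.** *Let $P$ satisfy (1.1), with $g$ real analytic in a neighborhood of $[0,1]$. Then $P$ is determined by seven concomitants. It is determined by five if*

$$\text{for each }c,\text{ the zeros of even order of }g-c\text{ in }[0,1]\text{ all have the same order.}\tag{2.1}$$

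Condition (2.1) holds if all zeros of $g'$ are simple. Any number of peaks may then have the same height. When there are no ties, analyticity can be dropped.

**Theorem 2.2.** *Let $P$ satisfy (1.1), where $g\in C^1[0,1]$ has finitely many critical points and takes distinct values at them. Then $P$ is determined by five concomitants.*

**Theorem 2.3.** *(a) Let $P$ satisfy (1.1), where $g$ is continuous and nonconstant and $g(1-t)=g(t)$. Suppose $e$ has a positive density whose logarithm is uniformly continuous. Then $P$ is not determined by four concomitants.*

*(b) There is a $g\in C^\infty[0,1]$ such that, whatever the law of $e$, $P$ is not determined by any finite number of concomitants.*

Part (a) covers logistic, Laplace and Student errors, but not normal errors. The competing law in its proof is not required to have the form (1.1). We do not know whether five concomitants suffice in Theorem 2.1 without (2.1).

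## 3. Applications.

Let $X$ have a positive analytic density on a compact interval, and let $Y=m(X)+e$ with $m$ a polynomial. Seven concomitants then determine the law of $(F(X),Y)$, whatever the degree of $m$. The hypothesis of Theorem 2.2 holds on an open dense subset of $C^2[0,1]$.

With logistic errors, the least sufficient sample size is *exactly five* for $g(t)=(t-\frac12)^2$. It is also exactly five for $g(t)=\cos2\pi kt$, for every integer $k\ge1$.

The proofs of Theorems 2.1 and 2.2 use the errors only through (A.2) below, which also holds for Poisson responses with mean $g(Z)$. So both theorems apply to Poisson regression.

Determination gives a confidence band from many small ranked groups. Suppose we observe $N$ independent copies of $(Y_{[1:n]},\dots,Y_{[n:n]})$, with no $X$-values and no comparisons between groups. Let $\hat H_N$ be their empirical distribution function, and let $H_Q$ be the distribution function of $C_n(Q)$. Let $\mathcal P_A$ consist of the $Q\in\mathcal P$ for which $E_QY^2\le A$ and $g_Q(t)=E_Q[Y|Z=t]$ has Lipschitz constant at most $A$. Put

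$$\mathcal S_N=\Big\{Q\in\mathcal P_A:\ \|H_Q-\hat H_N\|_\infty^2\le \frac{32}{N}\log\frac{8(N+1)^n}{\alpha}\Big\}.$$

**Corollary 3.1.** *Let $P\in\mathcal P_A$ be determined by $n$ concomitants. For every $N$, the band*

$$\Big[\inf_{Q\in\mathcal S_N}g_Q(t),\ \sup_{Q\in\mathcal S_N}g_Q(t)\Big],\qquad 0\le t\le1,$$

*covers $g_P$ with probability at least $1-\alpha$. Its maximal width tends to zero almost surely, an empty band having width zero.*

*Proof.* The Vapnik–Chervonenkis inequality (Devroye, Györfi and Lugosi (1996), Theorem 12.5) gives $\Pr(\|\hat H_N-H_P\|_\infty>r)\le8(N+1)^ne^{-Nr^2/32}$. This proves the coverage, and shows that $\|\hat H_N-H_P\|_\infty\to0$ almost surely.

On that event, take any $Q_N\in\mathcal S_N$. The sequence is tight. Sorting is continuous where there are no ties, so every weak limit $Q$ has $C_n(Q)=C_n(P)$ and equals $P$. Uniform integrability gives $\int_0^tg_{Q_N}\to\int_0^tg_P$ for each $t$. The common Lipschitz bound then gives $g_{Q_N}\to g_P$ uniformly. □

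We claim no rate for the width.

## APPENDIX

Write $P_t$ for the law of $Y$ given $Z=t$, and $Pf(t)=\int f\,dP_t$. A *letter* is a bounded continuous function on $\mathbb R$. For a word $w=f_1\cdots f_k$, put

$$S_w[s,t]=\int_{s<t_1<\dots<t_k<t}\ \prod_{j=1}^k Pf_j(t_j)\,dt_j,\qquad S_w(t)=S_w[0,t],\qquad S_\emptyset=1 .$$

The constant letter $\mathbf 1$ gives $S_{\mathbf 1}(t)=t$. A tilde marks the same objects for $Q$. Let $\mathcal A_d$ be the span of the functions $S_w$ with $|w|\le d$.

Splitting the domain of integration gives two classical identities (Chen (1957); Ree (1958)). The product $S_wS_{w'}$ is the sum of $S_{w''}$ over all interleavings $w''$ of $w$ and $w'$. Also

$$S_w[r,t]=\sum_{w=w'w''}S_{w'}[r,s]\,S_{w''}[s,t]\qquad\text{(Chen's identity).}$$

**A1. Lemma.** *$C_n(P)=C_n(Q)$ if and only if $S_w(1)=\tilde S_w(1)$ for all $|w|\le n$. Suppose this holds and $n\ge2d+1$. If $a=\sum c_wS_w$ and $\tilde a=\sum c_w\tilde S_w$, with $|w|\le d$, then for every letter $f$*

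$$\int_0^1a^2\,Pf\,dt=\int_0^1\tilde a^2\,Qf\,dt. \tag{A.1}$$

*For $n\ge5$, the map $a\mapsto\tilde a$ extends to a linear isometry $R$ from the closure of $\mathcal A_2$ into $L^2[0,1]$, and $R(ab)=Ra\,Rb$ for $a,b\in\mathcal A_1$.*

*Proof.* We have $k!\,S_{f_1\cdots f_k}(1)=E\prod_jf_j(Y_{[j:k]})$, and deleting a random coordinate turns $C_k$ into $C_{k-1}$. This gives the first claim. The product rule and the identity $\int_0^1S_w\,Pf\,dt=S_{wf}(1)$ give (A.1). Take $f=\mathbf 1$ to obtain $R$. Its multiplicative property is again the product rule. □

Let $\Theta=g([0,1])$. For a signed measure $x$ on $\Theta$, let $Tx$ be its convolution with the law of $e$, and put $T^*f(\theta)=Ef(\theta+e)$. We identify absolutely continuous measures with their densities, write $\langle\phi,x\rangle=\int\phi\,dx$, and use $\|\cdot\|$ for total variation. We shall need the following fact.

$$\text{For all }j,q,\ \ \theta^j\text{ is a limit in }C^q(\Theta)\text{ of smooth functions }T^*f .\tag{A.2}$$

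Indeed, the characteristic function of $e$ has no zeros near $0$. So for small $\omega$ the real part of $((\exp(i\omega\theta)-1)/i\omega)^j$ has the form $T^*f$, and we let $\omega\to0$. (For Poisson responses use $E(1-\omega)^Y=\exp(-\omega\theta)$.) It follows that the functions $T^*f$ are dense in $C(\Theta)$, and that $T$ is one-to-one.

### Proof of Theorem 2.1.

Assume $C_n(Q)=C_n(P)$ with $n\ge5$. If $g$ is constant, (A.1) applied to $S_f-(Pf)S_{\mathbf 1}=0$ gives $Q=P$. So let $g$ be nonconstant.

Call $g(0)$, $g(1)$ and the critical values of $g$ *special*, and call the other points of $\Theta$ *regular*. The open intervals between consecutive special levels are the *cells*. A *sweep* of a cell $I$ is an open time interval $J$ with a continuous strictly monotone map $y$ of $J$ onto $I$. Its *density* $v$ is the density of the image of Lebesgue measure on $J$, so $\int v=|J|$.

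The times $0=t_0<\dots<t_r=1$ at which $g$ is special cut $g$ into sweeps. Let $W_I$ be the finite-dimensional space spanned by the densities of those that sweep $I$. Its elements are analytic on $I$, and we extend them by zero outside $I$.

Suppose $g-c$ has a zero of order $k$ at $p$. Then $g(t)-c=\pm s^k$ in an analytic coordinate $s$, with

$$t-p=\sum_{j\ge1}\beta_js^j,\qquad\beta_1>0. \tag{A.3}$$

Hence, at an endpoint $c$ of $I$, each $v\in W_I$ has a convergent expansion

$$\int_{\text{between }c\text{ and }z}v=\sum_\alpha b_\alpha(v)\,|z-c|^\alpha ,$$

in positive rational powers with a common denominator. The $b_\alpha$ are linear functionals on $W_I$, and together they determine $v$. We set $b_\alpha=0$ for powers that do not occur.

Let $\Gamma=\bigoplus_IW_I$. For $z$ in a cell $I=(c_-,c_+)$, put

$$\Gamma_z=\Gamma+\{u\,1_{(c_-,z)}:u\in W_I\},\qquad\mathcal X=\bigcup_z\Gamma_z .$$

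Finally, put

$$\gamma_t=\int_0^t\delta_{g(s)}\,ds,\qquad G_t=\int_0^tQ_s\,ds .$$

Then $\gamma_t\in\Gamma_{g(t)}$ when $g(t)$ is regular, and $\|G_t-G_s\|=|t-s|$. We must show that $G_t=T\gamma_t$ for all $t$.

The first lemma says that deconvolution is stable on $\mathcal X$.

**A2. Lemma.** *There are $q$ and $C$ such that, for $x,x'\in\mathcal X$ and $\phi\in C^q(\Theta)$,*

$$|\langle\phi,x-x'\rangle|\le C\|\phi\|_{C^q}\,\|Tx-Tx'\|.$$

*Proof.* The nonzero elements of $W_I$ have a bounded number of zeros in $I$. This follows from Hurwitz's theorem and compactness of the unit sphere of $W_I$. At an endpoint $c$ we first substitute $|z-c|=s^L$ and multiply by $s^L$, which for a suitable $L$ makes all elements analytic at $s=0$.

Thus $h=x-x'$ changes sign at most $q$ times, with $q$ fixed. Choose a monic polynomial $p$ of degree $k\le q$, with zeros in $\Theta$, such that $ph$ has one sign. Interpolation at these zeros gives $\phi=p_0+p\rho$, where $\deg p_0<k$. Both $\sup|\rho|$ and the coefficients of $p_0$ are $O(\|\phi\|_{C^q})$. Since $\int|ph|=|\langle p,h\rangle|$, we obtain

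$$|\langle\phi,h\rangle|\le C_1\|\phi\|_{C^q}M,\qquad M=\max_{j\le q}|\langle\theta^j,h\rangle| .$$

By (A.2), choose letters $f_j$ with $\|T^*f_j-\theta^j\|_{C^q}\le1/(2C_1)$. Then $M\le\max_j|\langle f_j,Th\rangle|+M/2$, and the lemma follows. □

**A3. Lemma.** *There is an integrable function $h_t(z)$ on $[0,1]\times\Theta$ with the following properties.*

*(i) $G_t=Th_t$ for almost every $t$.*

*(ii) If $z$ is regular and $G_t\notin T\Gamma_z$ throughout an open interval, then $t\mapsto h_t(z)$ is almost everywhere constant on that interval.*

*Consequently, every open interval contains a $t$ with $G_t\in T\mathcal X$.*

*Proof.* For regular $z$, let

$$\ell(z)=\sum_{g(\tau)=z}|g'(\tau)|^{-1}\,1_{[\tau,1]}\in L^2[0,1].$$

This is continuous in $z$ on each cell, its norm is integrable in $z$, and

$$S_f=\int T^*f(z)\,\ell(z)\,dz.$$

Since the $T^*f$ are dense in $C(\Theta)$, each $\ell(z)$ lies in the closed span $\mathcal B$ of the functions $S_f$, $f$ a letter. Let $h_\cdot(z)=R\ell(z)$, taking a jointly measurable version. Applying $R$ to the last display, for a countable determining family of letters, gives (i).

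For Lipschitz $a$, define the bounded operator $L_ab=ab-\int_0^\cdot a'b$ on $L^2$. If $b$ has bounded variation and $b(0)=0$, then $L_ab=\int_0^\cdot a\,db$. In particular $L_{S_f}S_{f'}=S_{ff'}$, and likewise for $Q$. Hence

$$RL_{S_f}=L_{\tilde S_f}R\quad\text{on }\mathcal B .$$

Suppose $G_{t_*}\notin T\Gamma_z$. Choose a letter $f$ that annihilates the finite-dimensional space $T\Gamma_z$ but not $G_{t_*}$. Then $S_f$ vanishes on $g^{-1}(z)$, so $L_{S_f}\ell(z)=0$. Therefore $L_{\tilde S_f}h_\cdot(z)=0$.

Near $t_*$ we have $\tilde S_f\ne0$. There the absolutely continuous function $\lambda=\tilde S_f\,h_\cdot(z)$ satisfies $\lambda'=\lambda\tilde S_f'/\tilde S_f$. So $h_\cdot(z)=\lambda/\tilde S_f$ is constant near $t_*$, which proves (ii).

If an interval contained no $t$ with $G_t\in T\mathcal X$, then $h_t$ would be almost everywhere independent of $t$ on it. This contradicts $\int h_t=t$. □

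**A4. Lemma.** *Let $B=\{t:G_t\in T\Gamma\}$, a closed set containing $0$ and $1$. There are $x_t\in\mathcal X$ with $G_t=Tx_t$ for all $t$, and*

$$x_t=\int_0^t\pi_s\,ds\quad\text{weakly},$$

*where the $\pi_s$ are signed measures of total mass one and uniformly bounded variation. For almost every $s\in B$, $\pi_s\in\Gamma$. Each component of $[0,1]\setminus B$ is a sweep $y$ of some cell $I$, with density in $W_I$, and there $\pi_s=\delta_{y(s)}$.*

*Proof.* We have $G_0=0$ and $G_1=T\gamma_1$, so $0,1\in B$. Let $J$ be a component of the complement of $B$. By Lemma A3 it contains a time $t_*$ with

$$G_{t_*}=Tx_{t_*},\qquad x_{t_*}=x+u\,1_{(c_-,y_*)},$$

where $x\in\Gamma$, $y_*\in I=(c_-,c_+)$ and $0\ne u\in W_I$.

Let $H\subset I$ be any compact interval with $y_*$ in its interior. Since $x_{t_*}$ is not analytic on $H$, some smooth $\phi$ supported in $H$ annihilates $W_I$ and has $\langle\phi,x_{t_*}\rangle=1$. This $\phi$ annihilates $\Gamma_z$ for every regular $z\notin H$. By Lemma A2, there is an open interval $U\ni t_*$ on which $G_t$ lies in none of these spaces $T\Gamma_z$. By Lemma A3, $G_t\in\bigcup_{z\in H}T\Gamma_z$ for a dense set of $t\in U$.

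This union is closed. Indeed, suppose $Tx^{(i)}$ converges, with $x^{(i)}\in\Gamma_{z_i}$ and $z_i\in H$. By Lemma A2 with test functions supported outside $H$, the analytic pieces of $x^{(i)}$ converge in their finite-dimensional spaces. Along a subsequence $z_i\to z\in H$, and $x^{(i)}$ converges in $L^1$ to an element of $\Gamma_z$.

So for every $t\in U$ we have $G_t=Tx_t$, with $x_t\in\Gamma_{y(t)}$ and $y(t)\in H$. By Lemma A2, $x_t$ is continuous in $t$ as a distribution. By Lemma A3, $x_t=h_t$ for almost every $t\in U$, and the restriction of $h_t$ to the complement of $H$ is almost everywhere independent of $t$. Hence $x_t=x_{t_*}$ outside $H$ for all $t\in U$. Analyticity now gives

$$x_t=x+u\,1_{(c_-,y(t))},\qquad t=\int x+\int_{c_-}^{y(t)}u, \tag{A.4}$$

with the same $x$ and $u$. The second equation compares total masses. As $H$ was arbitrary, $y$ is continuous at $t_*$. The same argument applies at every point of $U$.

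Take the maximal open interval on which (A.4) holds with $y$ continuous and $I$-valued. The second equation shows that $y$ is one-to-one, hence monotone. At each end of the interval $y$ has a limit. A limit inside $I$ would let us extend the interval by the argument just given. So the limits are the two endpoints of $I$, and both ends of the interval lie in $B$. The interval is therefore $J$. By (A.4), it is a sweep with density $\pm u$, and $dx_t/dt=\delta_{y(t)}$ on it.

On $B$, the map $t\mapsto x_t$ is Lipschitz in $L^1$, because $T$ is one-to-one on the finite-dimensional space $\Gamma$. Interpolate it linearly across the gaps of $B$. For $s\in B$, let $\pi_s\in\Gamma$ be the derivative of the interpolant. For $\phi\in C(\Theta)$, the function $\langle\phi,x_t\rangle$ is Lipschitz on $[0,1]$ and has derivative $\langle\phi,\pi_t\rangle$ almost everywhere. Taking $\phi=1$ gives total mass one. □

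The true path $\gamma_t$ has the same form, with $B=\{t_0,\dots,t_r\}$. Since $Qf(t)=\langle T^*f,\pi_t\rangle$ and the $T^*f$ are dense, (A.1) remains true with letters $\phi\in C(\Theta)$. The functions $Pf(t)$ and $Qf(t)$ are then replaced by $\phi(g(t))$ and $\langle\phi,\pi_t\rangle$.

We now define the conserved quantities. Fix a special level $c$ and a side $\sigma\in\{+,-\}$, and let $I$ be the cell on that side of $c$. (If there is none, all the quantities below are zero.) A sweep of $I$ either *departs* from $c$, in which case put $\eta=1$, or *arrives* at $c$, in which case put $\eta=-1$. At time $t$ we count the departures that began strictly before $t$ and the arrivals that ended by time $t$. For either path, define

$$D_1^\sigma(\alpha)=b_\alpha(\text{germ of }x_t\text{ at }c\text{ on side }\sigma),$$

$$D_2^\sigma(\alpha,\alpha')=\sum\eta\,b_\alpha(v)\,b_{\alpha'}(v),\qquad D_3^\sigma(\alpha,\alpha')=\sum b_\alpha(v)^2\,b_{\alpha'}(v),$$

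where the sums run over the counted sweeps of $I$. These are bounded functions of $t$, since $|b_\alpha(v)|\le C_\alpha|J|$ for a sweep on $J$. A counted sweep contributes $b_\alpha(v)$ to $D_1^\sigma(\alpha)$.

Call a linear combination $D$ of these quantities *balanced* if, at every $p\in(0,1)$ with $g(p)=c$, the contributions of the arriving and departing sweeps of $g$ cancel. Along the true path, $D$ then equals a constant $D_*$ whenever $g(t)\ne c$. The *degree* of $D$ is the largest subscript occurring in it. Write $\tilde D$ for its value along $x_t$.

**A5. Lemma.** *If $D$ is balanced of degree $d$ and $n\ge2d+1$, then $\tilde D(t)=D_*$ for almost every $t$.*

*Proof.* Fix $\varepsilon>0$. Choose disjoint compact intervals $H_1,H_2,H_3\subset I$, all within $\varepsilon$ of $c$ and listed in order of distance from $c$. Restriction of $W_I$ to any interval is one-to-one. So there are continuous $\phi_i$, supported in $H_i$, such that $\phi_1$ and $\phi_3$ represent $b_\alpha$ on $W_I$ and $\phi_2$ represents $b_{\alpha'}$.

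Put $\Psi(t)=\langle\phi_1-\phi_3,x_t\rangle$. It vanishes on $B$, and it equals $\eta\,b_\alpha(v)$ while a sweep crosses $H_2$. Therefore

$$\langle\phi_1,x_t\rangle,\qquad\int_0^t\Psi(s)\langle\phi_2,\pi_s\rangle\,ds,\qquad\int_0^t\Psi(s)^2\langle\phi_2,\pi_s\rangle\,ds$$

equal $D_1^\sigma$, $D_2^\sigma$ and $D_3^\sigma$ respectively, except at times when a sweep is within $\varepsilon$ of $c$. They are combinations of iterated integrals of lengths $1$, $2$ and $3$, with the same coefficients for both paths.

Let $\chi$ be continuous and vanish within $\varepsilon$ of $c$. At the exceptional times $\langle\chi,\pi_t\rangle=0$, and likewise for the true path. So (A.1) gives

$$\int_0^1(\tilde D-D_*)^2\langle\chi,\pi_t\rangle\,dt=\int_0^1(D-D_*)^2\chi(g(t))\,dt=0 .$$

This identity no longer involves $\varepsilon$. Let $\chi$ increase to $1$ on $\Theta\setminus\{c\}$. The measures $\pi_t$ may be signed, but they have mass one, bounded variation and no atom at $c$. So $\langle\chi,\pi_t\rangle\to1$ boundedly, and $\int(\tilde D-D_*)^2dt=0$. □

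We next list the balanced combinations that we need. Suppose $g$ passes through $c$ at an interior zero of $g-c$ of order $k$. The arrival and the departure lie on the same side of $c$ if $k$ is even, and on opposite sides if $k$ is odd. By (A.3), their coefficients $b_\alpha$ vanish unless $\alpha k$ is an integer, and in that case

$$b_\alpha^{\rm dep}=(-1)^{\alpha k+1}\,b_\alpha^{\rm arr}. \tag{A.5}$$

Let $\nu(\alpha)$ be the exponent of $2$ in the reduced denominator of $\alpha$. The following combinations are balanced.

1. $D_2^+(\alpha,\alpha)+D_2^-(\alpha,\alpha)$, for every $\alpha$. The squares agree by (A.5), and the signs $\eta$ are opposite.
2. $D_1^+(\alpha)+(-1)^jD_1^-(\alpha)$, if $\nu(\alpha)=0$ and $j$ is the reduced numerator of $\alpha$. For even $k$, an integer $\alpha k$ is even. For odd $k$, it has the parity of $j$.
3. $D_2^\sigma(\alpha,\alpha')$, if $\nu(\alpha)=\nu(\alpha')\ge1$. Only even $k$ contribute, and $\alpha k$ and $\alpha'k$ then have the same parity.
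4. $D_3^\sigma(\alpha,\alpha')$, if $\nu(\alpha)>\nu(\alpha')\ge1$. Only even $k$ contribute, and $\alpha'k$ is then even.
5. $D_1^\sigma(\alpha')$, if all zeros of even order of $g-c$ have the same order $k$ and $\nu(1/k)>\nu(\alpha')\ge1$. Zeros of odd order contribute nothing, and an integer $\alpha'k$ is even.

For $n=7$, Lemma A5 applies to all of these. For $n=5$ it applies to all but 4, and under (2.1) we use 5 in its place.

We now prove by induction on $j$ that $x_t=\gamma_t$ for $t\le t_j$. This is trivial for $j=0$. Assume it for some $j<r$. Let $c=g(t_j)$, and let $k$ be the order of the zero of $g-c$ at $t_j$. Let the sweep of $g$ that starts at $t_j$ have side $\sigma$ and density $v$. Its first nonzero coefficient is $b_{1/k}(v)>0$.

The two paths have the same value of $D$ at $t_j$. So Lemma A5 shows that, for each balanced $D$ to which it applies and almost every $t>t_j$,

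$$\tilde D(t)-\tilde D(t_j)=\text{the contribution to }D\text{ of the sweep }(\sigma,v). \tag{A.6}$$

Take combination 1 with $\alpha=1/k$. The right side of (A.6) is then $b_{1/k}(v)^2>0$. If $s\in B$ and $t_j<t<s$, the left side is at most $C\sum|J|^2\le C(s-t_j)^2$, where the sum runs over the sweeps in $(t_j,s)$. Hence $B$ does not accumulate at $t_j$ from the right, and a sweep of $x$ starts at $t_j$. By (A.6), it departs from $c$. Let $\sigma'$ and $v'$ be its side and density, and apply (A.6) at times inside it.

Combination 1 gives $|b_\alpha(v')|=|b_\alpha(v)|$ for all $\alpha$. Since $v'\ge0$, its first nonzero coefficient is positive, so $b_{1/k}(v')=b_{1/k}(v)$. Next, $\sigma'=\sigma$. This follows from combination 2 with $\alpha=1/k$ if $k$ is odd, and from combination 3 with $\alpha=\alpha'=1/k$ if $k$ is even. Finally $b_{\alpha'}(v')=b_{\alpha'}(v)$ for every $\alpha'$:

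* if $\nu(\alpha')=0$, by combination 2;
* if $\nu(\alpha')>\nu(1/k)$, because both coefficients vanish;
* if $\nu(\alpha')=\nu(1/k)\ge1$, by combination 3 with $\alpha=1/k$;
* if $1\le\nu(\alpha')<\nu(1/k)$, by combination 4 with $\alpha=1/k$, or by combination 5.

Thus $v'=v$. The two sweeps have the same starting time, starting level, cell and density, so they coincide. This completes the induction. Hence $G_t=T\gamma_t$ for all $t$, and $Q=P$. □

### Proof of Theorem 2.2.

Assume $C_5(Q)=C_5(P)$. We show that the isometry $R$ of Lemma A1 is the identity, which gives $\tilde S_f=S_f$ and so $Q=P$. Note that $R1=1$ and $Rt=t$. By (A.2), the uniform closure of $\mathcal A_1$ contains $\int_0^t\phi(g(s))\,ds$ for every bounded Borel $\phi$.

Let $p$ be an interior critical point, and let $E_\varepsilon=\{t:|g(t)-g(p)|<\varepsilon\}$. Since $g'(p)=0$, we have $|E_\varepsilon|/\varepsilon\to\infty$. Outside any neighborhood of $p$ the measure of $E_\varepsilon$ is $O(\varepsilon)$, because $g'\ne0$ at the other solutions of $g=g(p)$. So the uniform law on $E_\varepsilon$ tends to $\delta_p$. Its distribution function lies in the uniform closure of $\mathcal A_1$. Hence $\chi=1_{[p,1]}$ is an $L^4$ limit of functions $a_i\in\mathcal A_1$.

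Passing to the limit in $R(a_i^2)=(Ra_i)^2$ shows that $R\chi$ is an indicator. It has the same inner products with $1$ and $t$ as $\chi$. Among sets of measure $1-p$, only $[p,1]$ maximizes the integral of $t$, so $R\chi=\chi$. Passing to the limit in $R(a_ia)=Ra_i\,Ra$ now gives

$$R(1_Ja)=1_J\,Ra,\qquad a\in\mathcal A_1,$$

for each interval $J$ into which the critical points cut $[0,1]$.

Since $g$ is strictly monotone on $J$, the functions $1_Ja$ are dense in $L^2(J)$. So $R$ is defined on all of $L^2$, maps each $L^2(J)$ into itself, and commutes with multiplication by $1_J$. Therefore

$$R(t\,1_Ja)=1_JR(ta)=t\,R(1_Ja).$$

Thus $R$ commutes with multiplication by $t$. Since $R1=1$, it fixes all polynomials and is the identity. □

### Proof of Theorem 2.3.

(a) Choose an interval $J\subset(0,\frac12)$ on which $g$ is not constant, so short that $P_s\le\frac43P_t$ for all $s,t\in J$. We first change $P$ on $J$ without changing its iterated integrals over $J$ of length at most three. For this step, rescale $J$ to $[0,1]$.

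Let $\psi(t)$ equal $3t$, $2-3t$ and $3t-2$ on the successive thirds of $[0,1]$. This map preserves Lebesgue measure. Put

$$\Lambda=\int_0^16s(1-s)P_s\,ds,\qquad Q_t=\Lambda+\psi'(t)\,(P_{\psi(t)}-\Lambda).$$

Each $Q_t$ has the form $3P_s-2\Lambda$ or $4\Lambda-3P_s$, so it is a probability measure.

By multilinearity it suffices to consider the letter $\mathbf 1$ and letters $f$ with $\langle f,\Lambda\rangle=0$. For the latter, $Qf=\psi'\cdot Pf\circ\psi$. If a word $w$ contains only such letters, the chain rule gives

$$\tilde S_w[0,t]=S_w[0,\psi(t)],\qquad\tilde S_w[t,1]=S_w[\psi(t),1].$$

This settles the words without $\mathbf 1$. It also settles those with one $\mathbf 1$, since $\psi$ preserves measure and $\tilde S_{w\mathbf 1w'}(1)=\int\tilde S_w[0,t]\,\tilde S_{w'}[t,1]\,dt$. Words containing only $\mathbf 1$ are trivial.

There remain the words with one $f$ and two letters $\mathbf 1$. After integration by parts, we need only check that $\int tS_f(\psi(t))\,dt=\int tS_f(t)\,dt$. The three preimages of $s$ under $\psi$ have mean $(s+4)/9$. So the difference of the two integrals is

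$$\frac49\int_0^1(1-2s)S_f(s)\,ds=-\frac49\int_0^1s(1-s)Pf(s)\,ds=0 .$$

Also $Q\ne P$ on $J$. Otherwise $\int|Pf|=\int|Qf|=3\int|Pf|$ for all these $f$, and $P_t$ would be constant on $J$.

Return to the original scale. On $J'=1-J$ put $Q_t=Q_{1-t}$, and outside $J\cup J'$ put $Q_t=P_t$. Let $\Delta_J(w)$ and $\Delta_{J'}(w)$ be the changes in the iterated integrals over the two intervals. By symmetry $\Delta_{J'}(w)=\Delta_J(\bar w)$, where $\bar w$ is $w$ reversed. Both vanish for $|w|\le3$. For $|w|=4$, Chen's identity gives

$$\tilde S_w(1)-S_w(1)=\Delta_J(w)+\Delta_J(\bar w).$$

For distinct $s_1,\dots,s_4$ we have

$$\sum_{k=0}^4(-1)^k\,1(s_1>\dots>s_k)\,1(s_{k+1}<\dots<s_4)=0,$$

since either no term is nonzero or exactly two consecutive terms are. Integrating this over $J^4$ expresses $S_w+S_{\bar w}$ through shorter words. Hence $\Delta_J(w)+\Delta_J(\bar w)=0$, and $C_4(Q)=C_4(P)$.

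(b) We use the Thue–Morse construction, as Manvel et al. (1991) did for subsequence counts. Let $a_0$ and $b_0$ be distinct smooth functions with compact support in $(0,1)$. Define $a_{k+1}$ by placing $b_k$ after $a_k$, and $b_{k+1}$ by placing $a_k$ after $b_k$.

If $a_k$ and $b_k$, used as regression functions, have equal iterated integrals up to length $k$, then Chen's identity shows that $a_{k+1}$ and $b_{k+1}$ have equal iterated integrals up to length $k+1$. So equality up to length $k$ holds for every $k$. The same induction applies after any common rescaling of time and height.

For each $k\ge1$, place a rescaled copy of $a_k$ on $[2^{-k},2^{1-k}]$. Let the heights decrease so fast that the resulting function $g$ is in $C^\infty[0,1]$. Replacing the $k$-th block by the corresponding copy of $b_k$ changes $P$. By Chen's identity, it does not change $C_k(P)$. □
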